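\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Counting Proof of Convergence for\\ Recursive Diffeomorphism-Based Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Xu, Yang and Daubechies for recursive diffeomorphism-based regression, a method that recovers wave shapes from a sum of oscillatory modes. We show that their well-differentiation condition forces all but a fraction $\eps$ of the samples to form an exactly balanced design, on which the interference between modes cancels. The error is therefore $O(\eps)$ after every sweep, the first included, and no contraction estimate or induction is needed. When the amplitude ratios vary, the condition must hold on each of the short time intervals where the original proof uses it. An explicit example shows that the theorem is false if the condition is imposed only on the whole interval, as it is in the printed statement.
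\end{abstract}

\section{Introduction}
\label{sec:intro}

Electrocardiograms, musical tones and many other signals repeat a non-sinusoidal pattern with slowly changing strength and speed. A mixture of such signals is modeled by
\begin{equation}
\label{eqn:model}
f(t)=\sum_{k=1}^K\alpha_k(t)\,s_k(p_k(t)),\qquad 0\le t\le 1,
\end{equation}
with amplitudes $\alpha_k$, phases $p_k$ and periodic shapes $s_k$. Given the amplitudes and phases, the recursive diffeomorphism-based regression (RDBR) of Xu, Yang and Daubechies \cite{XYD} estimates each $s_k$ by regressing $f/\alpha_k$ on $p_k \bmod 1$, subtracts the fitted modes, and starts again.

The main result of \cite{XYD}, Theorem 3.5 there, concerns the regression errors $s_k^{E,(j)}$ and the residual $r^{(j)}$ in sweep $j$. For phases that are well-differentiated with parameter $\beta$, it asserts that\footnote{All norms are those of $L^2(0,1)$. As in \cite{XYD}, the constants in $O(\cdot)$ depend only on $K$ and on the bound $M$ of Definition \ref{def:gimt}.}
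\begin{equation}
\label{eqn:goal}
\max_k\|s_k^{E,(j)}\|=O\Big(\frac{\eps}{1-\rho}+\rho^{j+1}\Big),\qquad
\|r^{(j)}\|=O\Big(\frac{\eps}{1-\rho}+\rho^{j}\Big),
\end{equation}
where $\rho=M^2(K-1)\beta<1$ and $\eps$ is the accuracy of one regression. The proof bounds a partition estimate of the error by a multiple of the previous error, in three cases of increasing generality. It then applies a risk bound from \cite{GKKW} and concludes by induction. The later analyses of a Gauss--Seidel variant \cite{Yang} and of a Fourier variant \cite{TY} start from the same condition and the same risk bound. We know of no earlier simplification.

Our observation is that the sample size needed for an accurate regression, together with $\beta<1$, already makes the joint histogram of any two phases almost flat. This bounds each error by $O(\eps)$ directly, without comparing it with the previous one, and the bound is stronger than \eqref{eqn:goal}. One argument covers every $K$ and all amplitudes.

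One point in the statement needs correction. For varying amplitudes, the proof of \cite[Lemma 3.3]{XYD} cuts $[0,1]$ into short intervals and repeats the constant-amplitude estimate on each. This requires well-differentiation on each interval, whereas the printed hypothesis concerns only $[0,1]$. \emph{With the printed hypothesis alone, the theorem is false} (Proposition \ref{prop:counter}). We prove \eqref{eqn:goal} under the printed hypotheses when the ratios $\alpha_i/\alpha_k$ are constant up to $O(\eps)$. For general amplitudes we prove it under the interval-by-interval hypothesis that the original argument uses.

The idea of removing the smallest cell count and using the zero mean of the shapes comes from \cite{XYD}; it is a form of Doeblin's minorization argument. The RDBR is a weighted Jacobi version of backfitting for additive models \cite{BHT}, and it is classical that one pass suffices in an exactly balanced design. What we add is the count in Lemma \ref{lem:count}, the one-sweep bound that follows from it, and the counterexample.

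Section \ref{sec:gimt} recalls the signal class. Section \ref{sec:rdbr} describes the recursion and contains the proof. Section \ref{sec:examples} tests the hypotheses on examples, and Section \ref{sec:conclusion} concludes.

\section{Generalized intrinsic mode type functions (GIMT)}
\label{sec:gimt}

We use shapes of period $1$, so our $s(x)$ is the $s(2\pi x)$ of \cite{XYD}.

\begin{definition}[\cite{XYD}]
\label{def:gimt}
A function $\alpha(t)s(N\phi(t))$ is a GIMT of type $(M,N)$ if $\alpha$ and $\phi$ are smooth,
\[
1/M\le\alpha\le M,\qquad |\alpha'|\le M,\qquad 1/M\le|\phi'|\le M,\qquad|\phi''|\le M,
\]
and the shape satisfies $\widehat s(0)=0$, $\sum_n|\widehat s(n)|\le M$, $\|s\|=(2\pi)^{-1/2}$ and $\gcd\{n:\widehat s(n)\ne0\}=1$.
\end{definition}

Throughout, the $k$th term of \eqref{eqn:model} is a GIMT of type $(M,N_k)$, with $p_k=N_k\phi_k$. We take $K\ge2$, since for $K=1$ the regression error vanishes.

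\section{Recursive diffeomorphism-based regression (RDBR)}
\label{sec:rdbr}

\subsection{Algorithm description}

Let $t$ be uniform on $[0,1]$, and put $X_k=p_k(t)\bmod 1$. Starting from $s_k^{(0)}=s_k$, sweep $j$ receives the residual
\begin{equation}
\label{eqn:r}
r^{(j)}=\sum_{k=1}^K\alpha_k\,s_k^{(j)}(X_k).
\end{equation}
For all $k$ at once, it regresses $r^{(j)}/\alpha_k$ on $X_k$, centers the result, and subtracts the corresponding mode. As in the analysis of \cite{XYD}, these regressions are exact. Write
\[
\kappa_k^{(j)}=\sum_{i\ne k}\frac{\alpha_i}{\alpha_k}\,s_i^{(j)}(X_i)
\]
for the interference from the other modes. The recursion is then
\begin{equation}
\label{eqn:rec}
s_k^{E,(j)}(x)=\E\{\kappa_k^{(j)}\mid X_k=x\},\qquad
s_k^{(j+1)}=-s_k^{E,(j)}+\int_0^1s_k^{E,(j)}(x)\,dx .
\end{equation}
In particular, every $s_k^{(j)}$ has mean zero, and $\|s_k^{(j+1)}\|\le\|s_k^{E,(j)}\|$.

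\subsection{Convergence analysis}
\label{sub:conv}

Let $t_1,\dots,t_L$ be the sampling times. Divide $[0,1)$ into $H=1/h\ge3$ bins $I_m=[mh,(m+1)h)$. Let $D^k(m)$ count the samples with $X_k\in I_m$, and let $D^{ki}(m,n)$ count those that also have $X_i\in I_n$. The \emph{partition estimate} $s_k^{P,(j)}$ is the step function whose value on $I_m$ is the average of $\kappa_k^{(j)}$ over the samples with $X_k\in I_m$.

\begin{definition}[{\cite[Definition 3.2]{XYD}}]
\label{def:wd}
Put
\[
\gamma=\min_{i\ne k}\min_{m,n}D^{ki}(m,n),\qquad
\beta^2=\max_{i\ne k}\sum_{m,n}\frac{(D^{ki}(m,n)-\gamma)^2}{D^k(m)} .
\]
The phases are well-differentiated if $\gamma>0$ and $M^2(K-1)\beta<1$.
\end{definition}

The definition in \cite{XYD} also records a lower bound on the $N_k$, which we do not need.

Fix a partition of $[0,1]$ into $R$ intervals $J$, called \emph{windows}. Let $\delta$ be the largest oscillation of a ratio $\alpha_i/\alpha_k$ on a window. A subscript $J$ indicates a quantity computed from the samples in $J$ alone, and from now on $\beta=\max_J\beta_J$. For constant ratios, one window gives $\delta=0$. For arbitrary amplitudes, $\lceil1/\eps\rceil$ equal windows give $\delta\le2M^4\eps$. The assumptions are as follows.
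\begin{itemize}
\item[(A1)] The phases are well-differentiated on each window.
\item[(A2)] Every $s_k^{(j)}$ is $C$-Lipschitz on $[0,1)$ and bounded by a constant $B=B(M,K)\ge1$.
\item[(A3)] $Ch\le\eps$ and $L\ge R/(h\eps^2)$.
\item[(A4)] $\|s_k^{P,(j)}-s_k^{E,(j)}\|=O(\eps)$ for all $j$ and $k$.
\end{itemize}
For $R=1$ these are the conditions listed before \cite[Lemma 3.3]{XYD}. The threshold for $L$ is chosen there to make a variance term of order $1/(Lh)$ at most $\eps^2$. This is (A3) up to a constant factor, which can be absorbed into $\eps$. Assumption (A4) will be removed for random samples in Theorem \ref{thm:random}.

We take $\eps\le1/2$, as otherwise the conclusions follow from (A2). Put $Q=(K-1)M^2B$, so that $|\kappa_k^{(j)}|\le Q$. Fix $k$, and write
\[
D_m=D^k(m),\qquad \Gamma=\sum_J\gamma_J,\qquad e_m=D_m-H\Gamma .
\]
Thus $e_m$ is the number of samples left over in row $m$ of the table $D^{ki}$ once $\gamma_J$ samples from each window $J$ have been taken out of every cell. The first lemma says that few samples are left over. The second says that only these matter.

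\begin{lemma}
\label{lem:count}
Under \textup{(A1)} and \textup{(A3)}, we have $D_m\ge Lh/2$ for all $m$, and $h\sum_m(e_m/D_m)^2\le2\eps^2$.
\end{lemma}

\begin{proof}
Choose any $i\ne k$. Since $e_m=\sum_{J,n}(D_J^{ki}(m,n)-\gamma_J)$ and $\sum_{J,n}D_J^k(m)=HD_m$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn:count}
\sum_m\frac{e_m^2}{D_m}\le H\sum_J\sum_{m,n}\frac{(D_J^{ki}(m,n)-\gamma_J)^2}{D_J^k(m)}\le HR\le\eps^2L .
\end{equation}
As $\sum_mD_m=L$, a second application gives $L-H^2\Gamma=\sum_me_m\le\eps L$. Hence $D_m\ge H\Gamma\ge Lh/2$. Multiplying the $m$th term on the left of \eqref{eqn:count} by $h/D_m\le2/L$ proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:cancel}
Under \textup{(A1)--(A3)}, we have $\|s_k^{P,(j)}\|\le Q(3\eps+\delta)$ for all $j$ and $k$.
\end{lemma}

\begin{proof}
Fix $m$ and $i\ne k$. Let $w_J$ be any value of $\alpha_i/\alpha_k$ on $J$, and let $u_n$ be the mean of $s_i^{(j)}$ on $I_n$, so that $\sum_nu_n=0$. For each pair $(J,n)$, select $\gamma_J$ samples in $J$ with $X_k\in I_m$ and $X_i\in I_n$. At such a sample, the $i$th term of $\kappa_k^{(j)}$ is within $M^2\eps+B\delta$ of $w_Ju_n$, and these approximate values cancel:
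\[
\sum_J\gamma_Jw_J\sum_nu_n=0 .
\]
At each of the $e_m$ remaining samples with $X_k\in I_m$, the term is at most $M^2B$ in absolute value. Averaging and summing over $i$, we get
\[
|s_k^{P,(j)}|\le Q\,(\eps+\delta+e_m/D_m)\qquad\text{on }I_m .
\]
Now take $L^2$ norms and apply Lemma \ref{lem:count}.
\end{proof}

\begin{theorem}[Convergence of the RDBR]
\label{thm:conv}
Under \textup{(A1)--(A4)}, for every $j\ge0$,
\begin{equation}
\label{eqn:main}
\max_k\|s_k^{E,(j)}\|=O(\eps+\delta),\qquad\|r^{(j+1)}\|=O(\eps+\delta).
\end{equation}
In particular, \eqref{eqn:goal} holds whenever $\delta=O(\eps)$.
\end{theorem}

\begin{proof}
The first bound follows from Lemma \ref{lem:cancel} and (A4). For the second, let $\Lambda\le MN_k$ be the length of the interval $p_k([0,1])$. Since $X_k$ visits every bin, $\Lambda\ge1-2h\ge1/3$. The substitution $v=p_k(t)$ therefore gives, for any $u$,
\[
\int_0^1|u(X_k)|^2\,dt\le\frac{M}{N_k}(\Lambda+1)\|u\|^2\le4M^2\|u\|^2 .
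\]
By \eqref{eqn:r} and \eqref{eqn:rec},
\begin{equation}
\label{eqn:res}
\|r^{(j+1)}\|\le2KM^2\max_k\|s_k^{E,(j)}\| .
\end{equation}
This proves \eqref{eqn:main}. Together with $\|r^{(0)}\|\le KM^2$, it gives \eqref{eqn:goal} when $\delta=O(\eps)$.
\end{proof}

The proof of the main theorem is now complete. In \cite{XYD}, assumption (A4) is drawn from a bound in expectation for a single regression on random samples. We next treat that step directly, with one exceptional probability for all sweeps. The variance computation is the usual one for partition estimates \cite[Chapter 4]{GKKW}.

\begin{theorem}[Random samples]
\label{thm:random}
Let $t_1,\dots,t_L$ be independent and uniform on $[0,1]$, and assume \textup{(A2)} and \textup{(A3)}. Outside an event of probability at most $1/(Lh\eps^2)$, condition \textup{(A1)} implies \eqref{eqn:main} for all $j$.
\end{theorem}

\begin{proof}
The functions $s_k^{E,(j)}$ do not depend on the samples. If all of them have norm at most $Q(6\eps+\delta)$, we are done by \eqref{eqn:res}. Otherwise fix one, $g=s_k^{E,(j)}$, with larger norm. It is $C$-Lipschitz by \eqref{eqn:rec} and (A2).

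For each nonempty bin, let $\xi_m$ be the average of $\kappa_k^{(j)}-g(X_k)$ over the samples with $X_k\in I_m$, and put $V=\sum_mD_m|\xi_m|^2$. Given the sampled values of $X_k$, the terms averaged are independent and centered, with variance at most $Q^2$. Hence $\E V\le HQ^2$. On the other hand, if (A1) holds, the two lemmas give
\[
Q(6\eps+\delta)<\|g\|\le\|s_k^{P,(j)}\|+\eps+\Big(h\sum_m|\xi_m|^2\Big)^{1/2}\le Q(4\eps+\delta)+(2V/L)^{1/2}.
\]
So (A1) forces $V>Q^2\eps^2L$. By Markov's inequality, this event has probability at most $1/(Lh\eps^2)$.
\end{proof}

Adding independent noise of mean zero to $f$ changes none of the functions defined by \eqref{eqn:r} and \eqref{eqn:rec}. The same bounds therefore hold in the noisy setting of \cite[Theorem 3.6]{XYD}.

\begin{remark}
\label{rem:rate}
Nothing in the original argument is lost by our use of the sample size. That argument needs $\beta$ only through the smaller quantity
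\[
\tilde\beta^2=\max_{i\ne k}\sum_{m,n}\Big(\frac{D^{ki}(m,n)-\Gamma}{D^k(m)}\Big)^2\le\frac{R\beta^2}{\min_{k,m}D^k(m)}\le\beta^2 .
\]
The inequalities follow from Cauchy--Schwarz over $J$ and from $D^k(m)\ge\Gamma\ge R$. In the proof of Lemma \ref{lem:cancel}, bound the term at a remaining sample with $X_i\in I_n$ by $M^2(|u_n|+\eps)$ in place of $M^2B$. There are $D^{ki}(m,n)-\Gamma$ such samples, and $h\sum_n|u_n|^2\le\|s_i^{(j)}\|^2$. Cauchy--Schwarz over $n$ now recovers the contraction estimate of \cite{XYD}:
\[
\|s_k^{P,(j)}\|\le Q(\eps+\delta)+\tilde\rho\max_i\|s_i^{(j)}\|,\qquad\tilde\rho=M^2(K-1)\tilde\beta .
\]
If $\delta=O(\eps)$, then (A4), a geometric series and \eqref{eqn:res} give \eqref{eqn:goal} with $\tilde\rho$ in place of $\rho$. Here the lower bound on $L$ can be dropped, and $\rho<1$ can be relaxed to $\tilde\rho<1$.
\end{remark}

\section{Examples}
\label{sec:examples}

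The examples below explain the form of the hypotheses. They play no part in the proof. We write $\psi(x)=\pi^{-1/2}\cos2\pi x$, which is an admissible shape.

\subsection{Well-differentiation on the whole interval is not enough}

\begin{proposition}
\label{prop:counter}
There are absolute constants $M$ and $C$ with the following property. For every $\eps>0$ there are nine GIMTs and a uniform grid, with $L$ and all $N_k$ as large as desired, that satisfy \textup{(A1)--(A4)} with $R=1$ and $\beta=0$, while
\[
\|s_k^{E,(j)}\|=(2\pi)^{-1/2}\qquad\text{for all $j$ and $k$.}
\]
For small $\eps$, this contradicts the first estimate in \eqref{eqn:goal}.
\end{proposition}

\begin{proof}
Index the modes by $k=0,\dots,8$. Let $p_k(t)=(N+k)t$, $s_4=-\psi$, and $s_k=\psi$ for $k\ne4$. With $c_a=\cos2\pi at$, put
\[
\alpha_{4\pm a}=e^{3c_a}\quad(1\le a\le4),\qquad\alpha_4=2\sum_{a=1}^4c_ae^{3c_a}.
\]
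Two of the points $0,t,\dots,4t$ are within $1/5$ of each other modulo $1$, so some $c_a\ge\cos(2\pi/5)>0.3$. Since $xe^{3x}\ge-1/(3e)$ for all $x$, we get $\alpha_4\ge2(0.3e^{0.9}-1/e)>0.6$. The modes are thus GIMTs with an absolute constant $M$.

The identity $\psi(p_{4+a})+\psi(p_{4-a})=2c_a\psi(p_4)$ shows that $f\equiv0$. Hence $\kappa_k^{(0)}=-s_k(X_k)$, and \eqref{eqn:rec} gives $s_k^{E,(j)}=-s_k$ and $s_k^{(j)}=s_k$ for all $j$. So (A2) holds with an absolute constant $C$, and (A4) holds with error at most $Ch$ whenever all bins are occupied.

Take a prime $H>8$ with $Ch\le\eps$, and a multiple $L$ of $840H^2$ large enough for (A3). Put $N=L/H$, and sample at the times $\ell/L$, $0\le\ell<L$. At the $\ell$th sample, $X_k$ lies in the bin with index
\[
m_k(\ell)=\ell+\lfloor k\ell/N\rfloor\pmod H .
\]
For $1\le k\le8$, the number $N/k$ is a multiple of $H$. So on each block $qH\le\ell<(q+1)H$, the index $m_i$ runs through all residues while $m_k-m_i$ stays constant. The shift $\ell\mapsto\ell+N\pmod L$ permutes the blocks and adds $k-i$ to this constant. For $k\ne i$, the residue $k-i$ generates $\mathbb Z/H\mathbb Z$, so every value of the constant occurs equally often. Therefore all $D^{ki}(m,n)$ equal $Lh^2$, which gives $\gamma>0$ and $\beta=0$.
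\end{proof}

Here the shapes $(s_k)$ and $(-s_k)$ produce the same signal with the same amplitudes and phases, so no method can recover them. For additive models, a degeneracy of this kind is called concurvity \cite{BHT}.

Random sampling does not rescue the statement. Fix $H$ and let $N\to\infty$. The bin indices converge in law to those of $(U+kt)\bmod1$, with $U$ uniform and independent of $t$, and these are uniform and pairwise independent. Consider $L$ independent draws from the limit law, and fix $\eta>0$. By the central limit theorem, the event that all counts satisfy $|D^{ki}(m,n)-Lh^2|<\eta\sqrt L$ has probability bounded away from zero as $L\to\infty$. For large $L$, this event implies $\gamma>0$ and $\beta^2\le8\eta^2H^3$. Take $\eta$ small, and then $N$ large in terms of $L$. The printed hypotheses then hold with $\rho\le1/2$, with a probability that does not tend to zero as $L$ grows, although the errors never decay.

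\subsection{Well-differentiation on every window}

The hypotheses of Theorem \ref{thm:conv} can be met with varying amplitude ratios and $\delta=O(\eps)$. Let $H\ge\max(4,C/\eps)$ be a power of $2$, and let $R\ge1/\eps$ be a power of $5$. Take $p_1=RHt$, $p_2=3Rt$, $s_1=s_2=\psi$, and any admissible amplitudes of period $1/6$. Use $R$ equal windows and a uniform grid whose size is a large multiple of $RH^2$.

In each window, $X_1$ fills the bins equally. The cyclic shift of the window by $1/(RH)$ fixes $X_1$ and advances $X_2$ by three bins, so $\beta_J=0$. Averaging over the shifts of $t$ by multiples of $1/2$ modulo $1$ shows that $s_1^{E,(0)}=0$, and multiples of $1/3$ give $s_2^{E,(0)}=0$. Thus (A2) holds, and (A4) follows from Lemma \ref{lem:cancel}.

\subsection{Regularity of the iterates}

Among the conditions in \cite{XYD}, (A2) is described as a consequence of the regularity of the data. It has to be read as a hypothesis. Take unit amplitudes, $s_1=s_2=\psi$, $p_1=Nt$ and $p_2=HNt$, with $N$ an integer. The two bin indices are the first two base-$H$ digits of $X_1$, so $\beta=0$ on a uniform grid whose size is a multiple of $NH^2$. Yet $s_1^{E,(0)}(x)=\psi(Hx)$. This function has norm $(2\pi)^{-1/2}$, and its Lipschitz constant grows like $1/h$.

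\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for the RDBR follows from a count: a large well-differentiated sample is a balanced design plus a small remainder. With varying amplitude ratios, the balance must hold on the time scale on which the ratios are nearly constant, since balance on the whole interval does not even determine the shapes. The proof also shows how strong Definition \ref{def:wd} is. At the required sample size the first sweep already reaches the guaranteed accuracy, and the benefit of further sweeps is better measured by the constant $\tilde\beta$ of Remark \ref{rem:rate}.

\begin{thebibliography}{9}

\bibitem{XYD}
J.~Xu, H.~Yang, and I.~Daubechies.
Recursive diffeomorphism-based regression for shape functions.
\emph{SIAM J. Math. Anal.}, 50(1):5--32, 2018.
Statement numbers refer to arXiv:1610.03819, revised July 2017.

\bibitem{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk.
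\emph{A Distribution-Free Theory of Nonparametric Regression}.
Springer, 2002.

\bibitem{Yang}
H.~Yang.
Multiresolution mode decomposition for adaptive time series analysis.
arXiv:1709.06880.

\bibitem{TY}
G.~Tang and H.~Yang.
A fast algorithm for multiresolution mode decomposition.
arXiv:1712.09338.

\bibitem{BHT}
A.~Buja, T.~Hastie, and R.~Tibshirani.
Linear smoothers and additive models.
\emph{Ann. Statist.}, 17(2):453--510, 1989.

\end{thebibliography}

\end{document}
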